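# Sensor Switching Without False Alarms Under Box-Bounded Noise: A Sharp $\ell^d$ Law for Laplace Watermarking of Right-Invertible Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A controller with an accurate but vulnerable sensor and a protected backup must decide when to switch. Existing finite sample watermarking tests for bounded noise permit finitely many false switches. We ask what can be detected if none is permitted. We study stationary linear time-invariant (LTI) loops whose noise coordinates are independent, with densities bounded above and below on known intervals. The answer is governed by an integer $d$, computed from the Hamming weights of the plant's parity checks. Suppose the plant is right invertible and the watermark is Laplace with any positive variance. We give a finite-window rule that never switches falsely. For every attack depending causally on the true measurements, the residual distortion before the switch has finite $\ell^d$ norm, with a uniform exponential tail bound. Its energy over $N$ steps is therefore $O(N^{1-2/d})$. No rule that avoids false switches for all admissible noise improves either exponent, and no finite $\ell^d$ exponent is possible with an i.i.d. bounded or Gaussian watermark. For a scalar plant with nonzero pole and uniform noise, the resulting order $N^{1/3}$ is optimal even among tests that allow false alarms.

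**Index Terms**—Dynamic watermarking, sensor switching, bounded noise, parity checks

## I. Introduction

Dynamic watermarking protects a control system by adding a private random signal to its input and testing whether the reported measurements are consistent with that signal [2], [3]. When a protected sensor is available, an alarm can trigger a switch to it. Each false alarm then costs accuracy, and repeated switching can destabilize the loop.

### A. Statistical and Worst-Case Guarantees

The usual guarantee of watermarking is that an attack passing certain asymptotic tests has zero average power, so its energy over $N$ steps is $o(N)$. Such results cover arbitrary attacks on several classes of plants [3], structured attacks on general plants [4], and certain non-Gaussian models [3], [5].

Hespanhol, Porter, Vasudevan, and Aswani [1] introduced the switching problem considered here. Their noise and watermark are bounded. Their rule compares empirical second moments with thresholds of order $\sqrt{\log N/N}$, chosen so that false switches occur only finitely often. They treat a family of replay attacks. They also identify the distortion $V_n$ of the observer residual as a measure of attack size, and give $V\in\ell^1$ as a sufficient condition for an attack to cause only finitely many alarms.

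Bounded noise also permits tests with no false alarms, since an alarm can be reserved for data that no admissible noise explains. This is the principle of set-membership diagnosis, which has been combined with input design to expose faults [6] and attacks [7]. Worst-case analysis of bounded-noise detectors gives separation conditions and peak bounds [6]–[8]. It does not determine which small attacks survive indefinitely when the noise is random.

### B. Switching Without False Alarms

We ask whether "finitely many false switches" in [1] can be replaced by "none," and what then replaces $\ell^1$. We assume independent noise coordinates with densities bounded above and below on known intervals. This includes the uniform noise simulated in [1].

Our first contribution is a pair of bounds in terms of one quantity. A parity check involving $k$ noise coordinates, when shifted by a small amount $s$, is charged $|s|^k$. A large total charge forces detection by our rule (Theorem 1). A small total charge, together with a small $\ell^d$ norm of $V$, defeats every rule without false switches (Theorem 2). This identifies $\ell^d$ as the sharp space for $V$ (Theorem 3). These bounds hold for all causal attacks if the plant is right invertible and the watermark is Laplace. They need neither condition if the attacker does not read the measurements.

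Our second contribution shows that the tails of the watermark matter (Theorem 4). If it is bounded, as in [1], an attack of positive power is never detected by any such rule. If it is Gaussian, infinitely many corruptions of fixed size escape with probability arbitrarily close to one.

Several ingredients are established ideas. Parity checks are classical in fault detection [9]. Ours form a real convolutional code in the state-space form of [10], and worst-case detection for real codes under box noise is studied in [11]. The effect of the noise density on detecting translates of an i.i.d. sequence goes back to Shepp [12]. Visits of the noise to the boundary of its support also drive the rates of set-membership identification [13]. Lemma 4 adapts the Laplace mechanism of differential privacy [14]. To our knowledge, the exponent $d$, the matching bounds, and the obstruction for light-tailed watermarks are new.

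### C. Outline

Sect. II collects the tools we cite, and Sect. III gives the model. Sect. IV defines $d$ and proves the basic inequalities. Sect. V analyzes the switching rule, and Sect. VI proves the converse results. Sect. VII works out examples, including the vehicle of [1].

## II. Preliminaries

### A. Notation

Sequences are indexed by $\mathbb Z$, convolution is written $*$, and $\|\cdot\|$ is the Euclidean norm. For a finitely supported vector sequence $c$, the *weight* $|c|$ is its number of nonzero scalar entries, and $\langle c,\xi\rangle=\sum_n c_n^\top\xi_n$.

The letter $M$ denotes a positive constant that may change between occurrences. It depends only on the system, the gains, and the laws of the noise and watermark. It never depends on the attack or on time.

### B. Polyhedral and Martingale Inequalities

A *circuit* of a linear subspace of $\mathbb R^k$ is a nonzero vector of the subspace with minimal support. Its support determines it up to scale.

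**Proposition 1** (Rockafellar [15]). *Every vector $c$ of the subspace is a sum of circuits whose nonzero entries have the same signs as the corresponding entries of $c$.*

**Proposition 2** (Hoffman [16]). *For every matrix $P$ there is a constant $\gamma_P$ such that each nonempty set $\{\chi:P\chi\le f\}$ contains a point with $\|\chi\|_\infty\le\gamma_P\max_i(-f_i)_+$.*

We also use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches the level $t$ with probability at most $1/t$.

## III. LTI System with a Single Switch

### A. Plant, Noise, and Attacker

While the vulnerable sensor is in use, the loop is

$$
\begin{aligned}
x_{n+1}&=Ax_n+Bu_n+w_n, & y_n&=Cx_n+z_n+v_n,\\
\hat x_{n+1}&=A\hat x_n+Bu_n+Lr_n, & r_n&=C\hat x_n-y_n,\\
u_n&=K\hat x_n+e_n .
\end{aligned}\tag{1}
$$

Here $x_n\in\mathbb R^p$, $y_n\in\mathbb R^m$, $C\neq0$, and both $A+BK$ and $F=A+LC$ are Schur stable. The watermark $e$ is i.i.d., has finite variance, and is independent of the noise $\xi_n=(w_n,z_n)$.

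**Standing assumptions.** The vectors $\xi_n$ are i.i.d. with independent coordinates. Coordinate $i$ is supported on a known interval $[-b_i,b_i]$, $b_i>0$, where its density lies between two positive constants. The loop is stationary before time 0, and $v_n=0$ for $n<0$.

A noise sequence is *admissible* if it obeys the bounds $b_i$. A *causal attack* chooses $v_n$ as a measurable function of the true measurements $(Cx_k+z_k)_{k\le n}$ and of a seed $U$ independent of $(\xi,e)$. The attacker knows the system and the test. A *blind attack* depends only on $U$.

Let $\bar x,\bar y$ denote the attack-free trajectory with the same $(\xi,e)$. The difference $Cx_n+z_n-\bar y_n$ is a known linear function of $v_0,\dots,v_{n-1}$. By induction, causal attacks are exactly those adapted to

$$\mathcal A_n=\sigma(U,(\bar y_k)_{k\le n}).$$

When treating blind attacks we use $\mathcal A_n=\sigma(U)$ instead.

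The plant is *right invertible* if the rational matrix $G(\lambda)=C(\lambda I-A)^{-1}B$ has rank $m$. Its zeros may lie anywhere.

**Condition (H).** One of the following holds:

1. The attack is blind.
2. The attack is causal, the plant is right invertible, and the coordinates of $e_n$ are independent with density $(2\rho)^{-1}e^{-|t|/\rho}$ for some $\rho>0$.

### B. Residuals and Sound Rules

For sequences bounded on negative times, define

$$
\begin{aligned}
(R\xi)_n&=-z_n-\sum_{k\ge1}CF^{k-1}(w_{n-k}+Lz_{n-k}),\\
(Jr)_n&=(Lr_n,-r_n),\\
(\partial\chi)_n&=(\chi_{n+1}-A\chi_n,\,-C\chi_n).
\end{aligned}
$$

The observer error dynamics give

$$r=R\xi+V,\qquad V=R(0,v).\tag{2}$$

This $V$ is the distortion used in [1]. Since $V_n+v_n$ depends only on earlier values of $v$, each sequence $V$ vanishing on negative times arises from exactly one $v$.

**Lemma 1.** *We have $RJ=I$ and $R\partial=0$. For every $\xi$ there is a $\chi$ with $\xi-JR\xi=\partial\chi$.*

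*Proof.* The combination $w_n+Lz_n$ vanishes for $Jr$, which gives $RJ=I$. For $\partial\chi$ it equals $\chi_{n+1}-F\chi_n$, so the sum in $R$ telescopes to $C\chi_n$ and $R\partial=0$. Finally, put $\chi_n=\sum_{k\ge1}F^{k-1}(w_{n-k}+Lz_{n-k})$. Then $R\xi=-z-C\chi$, and hence
$$\xi-JR\xi=(w+Lz+LC\chi,-C\chi)=\partial\chi.\qquad\blacksquare$$

The pair $(r,e)$ determines everything the controller observes.

**Definition 1.** A *switching rule* is a stopping time for $(r,e)$ with values in $\{0,1,\dots,\infty\}$. It is *sound* if it equals $\infty$ whenever $r=R\xi'$ for some admissible $\xi'$.

Thus a sound rule never switches without an attack, whatever admissible values the noise takes. At its stopping time the controller moves permanently to a stable loop using the protected sensor. There is at most one switch, so no dwell time is needed. In the analysis we let (1) run forever, which changes nothing before the switch.

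## IV. Parity Check Inequalities for LTI Systems

### A. The Exponent $d$

A *check* is a finitely supported sequence $c_n=(\mu_n,h_n)\in\mathbb R^p\times\mathbb R^m$ that is orthogonal to every $\partial\chi$. Equivalently,

$$\mu_{n-1}=A^\top\mu_n+C^\top h_n\quad\text{for all }n.\tag{3}$$

Put $g_{c,n}=L^\top\mu_n-h_n$. By Lemma 1 and (2), the observable statistic $T_c=\langle c,Jr\rangle=\sum_n g_{c,n}^\top r_n$ satisfies

$$T_c=\langle c,\xi\rangle+c[v],\qquad c[v]:=\sum_n h_n^\top v_n=\sum_n g_{c,n}^\top V_n.\tag{4}$$

Without an attack, $|T_c|\le\|c\|_b:=\sum_{n,i}b_i|c_{n,i}|$.

Write $\hat c(\lambda)=\sum_n c_n\lambda^n$, and similarly for other sequences. The vector $\hat c(\lambda)$ solves $\lambda\mu=A^\top\mu+C^\top h$. For $|\lambda|=1$, the map $(\mu,h)\mapsto L^\top\mu-h$ is injective on these solutions, because $F$ is stable. So the vectors $\hat c(\lambda)$ span at most $m$ dimensions.

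**Definition 2.** The integer $d$ is the smallest one such that, for every $|\lambda|=1$, the vectors $\hat c(\lambda)$ of the checks with $|c|\le d$ span a space of dimension $m$.

Equivalently, the corresponding $\hat g_c(\lambda)$ span $\mathbb C^m$. In words, every sinusoidal distortion is seen by a check of weight at most $d$. The number $d$ depends only on $(A,C)$. By Proposition 1, it suffices to consider checks that are circuits.

**Lemma 2.** *A circuit of weight $k$ occupies at most $k$ consecutive times. Moreover, $2\le d\le p^2+p+1$.*

*Proof.* If $c_n=0$, the part of $c$ before time $n$ also satisfies (3). Hence the times occupied by a circuit have no gaps.

At the last occupied time of a check, (3) forces $\mu_n=0$. A check of weight one therefore corresponds to a zero row of $C$. Since $C\ne0$, we get $d\ge2$.

By pole placement on the observable part, choose $L_0$ with $C(A+L_0C)^p=0$. For $a\in\mathbb R^m$, set $c_n=0$ for $n>0$, set $c_0=(0,a)$, and for $k\ge1$ put
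$$\mu_{-k}=\big((A+L_0C)^\top\big)^{k-1}C^\top a,\qquad h_{-k}=L_0^\top\mu_{-k}.$$
This is a check supported on $[-p,0]$ with $\hat h-L_0^\top\hat\mu\equiv a$. So the circuits supported on $[-p,0]$ span $m$ dimensions at every $\lambda$. After setting $\mu_0=0$, they are circuits of a system of $p(p+1)$ linear equations. Their weights are thus at most $p(p+1)+1$. ∎

Let $\mathcal C_0$ contain one representative, normalized by $\|c\|_b=1$, of each circuit of weight at most $d$ whose last occupied time is 0. This set is finite by Lemma 2. Let $\mathcal C_n$ be its shift by $n$.

For $c\in\mathcal C_n$, $0\le s\le1$, and either sign,

$$M^{-1}s^{|c|}\le \mathrm P\big(\pm\langle c,\xi\rangle>1-s\big)\le Ms^{|c|}.\tag{5}$$

Indeed, $1\mp\langle c,\xi\rangle=\sum|c_{k,i}|\,(b_i\mp\operatorname{sgn}(c_{k,i})\xi_{k,i})$ is a sum of $|c|$ independent nonnegative terms. It is below $s$ if every parenthesis is below $sb_i$, and only if every term is below $s$.

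**Lemma 3.** *For every attack and every $N\ge0$,*
$$\sum_{n=0}^N\|V_n\|^d\le M\sum_{n=0}^N\sum_{c\in\mathcal C_n}|c[v]|^d+M\max_{n\le N}\|V_n\|^d.$$

*Proof.* By (4), the vector $(c[v])_{c\in\mathcal C_n}$ is the output at time $n$ of a causal filter of length at most $d$, driven by $V$. Its frequency response $P(\lambda)$ has rows $\hat g_c(\lambda)^\top$, $c\in\mathcal C_0$, and so has full column rank on the unit circle. The left inverse $(P^*P)^{-1}P^*$ is smooth there. It therefore has summable Fourier coefficients and acts boundedly on $\ell^d$.

Apply this to $V$ truncated to $[0,N]$. The outputs up to time $N$ are unchanged. There are at most $d-1$ later nonzero outputs, each of norm at most $M\max_{n\le N}\|V_n\|$. ∎

### B. What the Attacker Knows About the Noise

To use (5) against an adaptive attacker, we must control the law of the recent noise given the attacker's information.

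**Lemma 4.** *Assume (H) and fix $W\ge1$. Given $\mathcal A_n$ and $(\xi_k)_{k\le n-W}$, the law of $(\xi_k)_{n-W<k\le n}$ has a density in $[\kappa^{-1},\kappa]$ with respect to its unconditional law. The constant $\kappa$ does not depend on $n$ or on the attack.*

*Proof.* For blind attacks take $\kappa=1$. Otherwise write $\bar y=H_e*e+H_\xi*\xi$, where both filters are stable, causal, and rational. We have
$$H_e(\lambda)=C(\lambda I-A-BK)^{-1}B=G(\lambda)\big(I-K(\lambda I-A)^{-1}B\big)^{-1}.$$
Thus $H_e$ has rank $m$, and there is a rational matrix $Q$ with $H_eQ=H_\xi$.

Expand $Q(\lambda)=\sum_{k\in\mathbb Z}Q_k\lambda^{-k}$ on an annulus $1<|\lambda|<1+\gamma$ containing no poles. Then $Q_k$ decays exponentially as $k\to-\infty$, and $H_e*Q=H_\xi$.

Let $a$ be the noise in the window $(n-W,n]$, extended by zero. Then $(\bar y_k)_{k\le n}$ is a function of the earlier noise and of
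$$\tilde e=\big(e_k+(Q*a)_k\big)_{k\le n}.$$
Only the coefficients $Q_j$ with $j<W$ appear here. Hence $\sum_{k\le n}\|(Q*a)_k\|_1\le\Gamma$ for a constant $\Gamma$ and all admissible $a$.

Given $a$, the law of $\tilde e$ has density
$$\exp\Big(\rho^{-1}\sum_{k\le n}\big(\|\tilde e_k\|_1-\|\tilde e_k-(Q*a)_k\|_1\big)\Big)\in[e^{-\Gamma/\rho},e^{\Gamma/\rho}]$$
with respect to the law of $(e_k)_{k\le n}$. The formula passes from finitely to infinitely many coordinates because the series converges uniformly.

The seed and the earlier noise are independent of $(a,\tilde e)$. Bayes' rule now gives the claim with $\kappa=e^{2\Gamma/\rho}$ when we condition on the seed, the earlier noise, and $\tilde e$. Averaging gives it for the smaller $\sigma$-field in the statement. ∎

## V. A Finite Sample Test Without False Alarms

Choose $K_r$ with $\|(R\xi')_0\|\le K_r$ for all admissible $\xi'$. Our rule is

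$$\tau=\inf\big\{n\ge0:\ \|r_n\|>K_r\ \text{ or }\ |T_c|>1\text{ for some }c\in\mathcal C_n\big\}.\tag{6}$$

It uses only the last $d$ residuals and the noise bounds. Define the *charge* of an attack at time $n$ by

$$I_n=\sum_{c\in\mathcal C_n}\min\{1,|c[v]|\}^{|c|}.$$

**Theorem 1.** *The rule (6) is sound. Under (H), put $D=\sum_{0\le n<\tau}\|V_n\|^d$. Then for all $t\ge0$,*

$$\mathrm P\Big(\sum_{0\le n<\tau}I_n>t\Big)\le d\,e^{-t/M},\qquad \mathrm P(D>t)\le Me^{-t/M}.\tag{7}$$

*In particular, $D$ is almost surely finite, even on $\{\tau=\infty\}$. Simultaneously for all $N\ge1$,*

$$\sum_{0\le n<\min(\tau,N)}\|V_n\|^2\le D^{2/d}N^{1-2/d}.\tag{8}$$

*If $A$ is Schur stable, then also $\sum_{0\le n<\tau}\big(\|v_n\|^d+\|x_n-\bar x_n\|^d\big)\le MD$.*

*Proof.* Soundness follows from (4) and the choice of $K_r$.

Let $E_n$ be the event that $|T_c|>1$ for some $c\in\mathcal C_n$, and let $\mathcal G_n=\mathcal A_n\vee\sigma(\xi_k:k\le n-d)$. For $c\in\mathcal C_n$, the shift $c[v]$ is $\mathcal G_n$-measurable, while $\langle c,\xi\rangle$ involves only times in $(n-d,n]$. Apply Lemma 4 and (5) to the circuit contributing most to $I_n$. This gives a constant $\beta>0$ with
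$$\mathrm P(E_n\mid\mathcal G_n)\ge\beta I_n.$$

Fix $j\in\{0,\dots,d-1\}$. Since $E_n\in\mathcal G_{n+d}$ and $(1-s)e^s\le1$, the process
$$S_k=\prod_{l=0}^{k-1}\mathbf 1\{E_{j+ld}\text{ fails}\}\,e^{\beta I_{j+ld}}$$
is a nonnegative supermartingale for $(\mathcal G_{j+kd})_{k\ge0}$. If $\sum_{n<\tau}I_n>t$, one of these $d$ processes exceeds $e^{\beta t/d}$. Ville's inequality gives the first bound in (7).

For $n<\tau$ we have $\|V_n\|\le2K_r$, and $|c[v]|\le2$ for all $c\in\mathcal C_n$. Hence $\sum_{c\in\mathcal C_n}|c[v]|^d\le2^dI_n$. Lemma 3 gives $D\le M(1+\sum_{n<\tau}I_n)$, which proves the second bound. Hölder's inequality gives (8).

Finally, the attack changes $\hat x$ by a sequence $\delta$ with $\delta_0=0$ and $\delta_{n+1}=(A+BK)\delta_n+LV_n$. Moreover,
$$x_{n+1}-\bar x_{n+1}=A(x_n-\bar x_n)+BK\delta_n,\qquad v_n=C\delta_n-C(x_n-\bar x_n)-V_n.$$
For stable $A$ these are stable causal filters of $V$, so they are bounded on $\ell^d$. ∎

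In particular, suppose $\sum_{n<N}\|V_n\|^2\ge\varepsilon^2N$ for all $N\ge N_0$. Then (8) gives the detection time bound $\tau\le\max\{N_0,D\varepsilon^{-d}\}$.

## VI. Attacks That Remain Undetected

A sound rule may examine the entire history, and so may use checks of arbitrarily large weight. The next theorem bounds what all these checks can achieve together. The proof constructs an admissible noise sequence that explains the attacked data for all time.

**Theorem 2.** *Under (H), every sound rule $\tau'$ satisfies*

$$\mathrm P(\tau'<\infty)\le M\,\mathbb E\sum_{n\ge0}\big(I_n+\min\{1,\|V_n\|\}^d\big).\tag{9}$$

*Proof.* Put $\Delta=JV$. By Lemma 1, $r=R(\xi+\Delta+\partial\chi)$ for every $\chi$ bounded on negative times. It suffices to find, outside an event whose probability obeys (9), a $\chi$ that makes $\xi+\Delta+\partial\chi$ admissible.

*Step 1: Local repair.* Let $S$ be a set of fewer than $d$ noise coordinates, with first and last times $n_1,n_2$ satisfying $n_2-n_1<2d$. Suppose none of the events $E_n$ from the previous proof occurs. We claim that some $\chi$ supported on $[n_1,n_2+1]$ makes $\xi+\Delta+\partial\chi$ obey the noise bounds on $S$ and satisfies

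$$\|\partial\chi\|_\infty\le\Lambda\max_{(k,i)\in S}|\Delta_{k,i}|,\tag{10}$$

where $\Lambda$ depends only on $(A,C)$.

The restriction $(\partial\chi)|_S$ depends only on $\chi_{n_1},\dots,\chi_{n_2+1}$. These restrictions form a subspace of $\mathbb R^S$ whose orthogonal complement consists of the checks supported in $S$. If no $\chi$ met the bounds on $S$, a separating hyperplane would give such a check with
$$T_c=\langle c,\xi+\Delta\rangle>\|c\|_b.$$
Both sides are additive over the decomposition in Proposition 1. So a circuit supported in $S$ would satisfy the same inequality, and some $E_n$ would occur.

The constraints on $\chi$ are therefore feasible. At $\chi=0$ they are violated by at most $\max_S|\Delta_{k,i}|$. Proposition 2 gives (10), with a uniform constant because there are finitely many sets $S$ up to shift.

*Step 2: Combining the repairs.* Put $a_n=\max_{|k-n|\le2d}\|\Delta_k\|_\infty$. Call the coordinate $(n,i)$ *tight* if
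$$b_i-|\xi_{n,i}|<(1+\Lambda)a_n.$$
There are no tight coordinates before time $-2d$. Let $E_n'$ be the event that at least $d$ tight coordinates have times in $[n,n+2d-2]$. Suppose no $E_n$ or $E'_n$ occurs.

Order the tight coordinates by time, and split them into clusters wherever consecutive times differ by at least 3. If a cluster had $d$ or more elements, its first $d$ would trigger some $E_n'$. Each cluster therefore has fewer than $d$ elements and satisfies the hypotheses of Step 1.

The repair $\partial\chi$ of a cluster is supported on $[n_1-1,n_2+1]$, and these intervals are disjoint for different clusters. Add all the repairs to $\xi+\Delta$. Tight coordinates obey their bounds by Step 1. Any other coordinate $(n,i)$ has moved from $\xi_{n,i}$ by at most $(1+\Lambda)a_n$, by (10), so it also obeys its bound. Hence $\tau'=\infty$.

*Step 3: Probability of failure.* Lemma 4 and (5) give $\mathrm P(E_n)\le M\,\mathbb EI_n$, which is zero for $n<0$.

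The tightness thresholds involved in $E_n'$ are at most $M\max_{n-2d\le k\le n+4d}\|V_k\|$. This maximum is $\mathcal A_{n+4d}$-measurable. Apply Lemma 4 at time $n+4d$ with $W=4d+1$, and take a union bound over the choices of $d$ coordinates. The upper density bounds give
$$\mathrm P(E'_n)\le M\,\mathbb E\sum_{k=n-2d}^{n+4d}\min\{1,\|V_k\|\}^d.$$
Summing over $n$ proves (9). ∎

### A. Deterministic Perturbations

Theorems 1 and 2 classify small deterministic attacks.

**Corollary 1.** *Let $v$ be deterministic with $V$ bounded. If $\sum_nI_n=\infty$, the rule (6) detects $\varepsilon v$ almost surely for every $\varepsilon\neq0$. If $\sum_nI_n<\infty$, every sound rule detects $\varepsilon v$ with probability $O(|\varepsilon|)$, uniformly over the rules.*

*Proof.* Divergence of $\sum I_n$ is unaffected by nonzero scaling, so (7) gives the first claim. In the second case the shifts $c[v]$ are bounded, so $\sum_n\sum_{c\in\mathcal C_n}|c[v]|^{|c|}<\infty$. Lemma 3 then gives $V\in\ell^d$. Apply (9) to $\varepsilon v$. ∎

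For example, $v_n=CA^n\chi_0$ gives the summable distortion $V_n=-CF^n\chi_0$. This is the familiar vulnerability of unstable plants [17], and it explains why the last claim of Theorem 1 assumes a stable $A$.

**Theorem 3.** *Fix $\eta>0$ and any watermark. There are deterministic attacks of each of the following kinds that every sound rule detects with probability at most $\eta$:*

1. *an attack with $\sum_n\|V_n\|^s=\infty$ for all $0<s<d$;*
2. *for each $N\ge2$, an attack with $\sum_{n<N}\|V_n\|^2\ge\gamma_\eta N^{1-2/d}$, where $\gamma_\eta>0$ does not depend on $N$.*

*Proof.* By the minimality of $d$, there are $|\lambda|=1$ and $0\ne a\in\mathbb C^m$ with $\hat g_c(\lambda)^\top a=0$ for all checks of weight below $d$. Multiply $a$ by a phase so that $\operatorname{Re}a\ne0$. Then

$$\inf_n\big(\|\operatorname{Re}(a\lambda^n)\|^2+\|\operatorname{Re}(a\lambda^{n+1})\|^2\big)>0.\tag{11}$$

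This is immediate for $\lambda=\pm1$. Otherwise it holds because the real-linear map $a'\mapsto(\operatorname{Re}a',\operatorname{Re}(a'\lambda))$ is injective.

Take $V_n=\varepsilon_n\operatorname{Re}(a\lambda^n)$, where $\varepsilon_n=0$ for $n<0$ and $\varepsilon_n$ is nonnegative and nonincreasing for $n\ge0$. If $c\in\mathcal C_n$ has weight below $d$, then
$$|c[v]|=\Big|\operatorname{Re}\sum_kg_{c,k}^\top a\lambda^k(\varepsilon_k-\varepsilon_n)\Big|\le M\sum_{k=n-d+1}^n|\varepsilon_k-\varepsilon_{k-1}|.$$
These circuits contribute at most $M\varepsilon_0$ to (9). The remaining terms contribute at most $M\sum_n\varepsilon_n^d$.

For the first claim, choose $\varepsilon_n=\varepsilon(n+2)^{-1/d}/\log(n+2)$. For the second, choose $\varepsilon_n=\varepsilon N^{-1/d}$ on $[0,N)$ and zero afterwards. Since $d\ge2$, in both cases (9) is at most $M(\varepsilon+\varepsilon^d)$, which is below $\eta$ for small $\varepsilon$. The lower bounds on $V$ follow from (11). ∎

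### B. Clipping Attacks

When the watermark has light tails, an extreme measurement reveals that the sensor noise is extreme in the same direction. The attacker can then move the reading inward at little or no risk.

**Theorem 4.**

1. *If $e_0$ is bounded, or if the plant is not right invertible, there is a causal attack that almost surely escapes every sound rule and has $\lim_N N^{-1}\sum_{n<N}\|V_n\|^2>0$.*
2. *Suppose $\mathbb E\exp(\theta\|e_0\|)<\infty$ for all $\theta>0$, as for a Gaussian watermark. For every $\eta>0$ there is a causal attack with $\limsup_n\|V_n\|>0$ almost surely that every sound rule detects with probability at most $\eta$.*

*Proof.* We first construct a stationary statistic available to the attacker. If the plant is right invertible, take $Z_n=\bar y_{n,1}$ and $j=1$. Otherwise, a nonzero polynomial row $\sum_{k\ge0}f_k^\top\lambda^{-k}$ annihilates $H_e$. Shift and scale it so that $f_{0,j}=1$ for some $j$, and take $Z_n=\sum_kf_k^\top\bar y_{n-k}$.

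In both cases $Z_n=z_{n,j}+Y_n$, where $Y_n$ does not depend on $z_{n,j}$. Let $b$ be the bound on $z_{n,j}$. To *clip* at time $n$ means to set $v_{n,j}=-b/2$; all other entries of $v$ are zero. Since $r=R(w,z+v)$, no sound rule switches if $z_{n,j}\ge-b/2$ at every clipping time.

For the first claim, $Y_0$ is bounded. Let $Y^*$ be its essential supremum, and clip whenever $n\ge0$ and $Z_n>Y^*$. Almost surely, this happens only when $z_{n,j}>0$, so the attack is never detected.

Let $v'$ be the stationary attack that clips in this way at all integer times, and put $V'=R(0,v')$. Then $V_n-V'_n\to0$, and the ergodic theorem shows that the average power of $V$ is $\mathbb E\|V'_0\|^2$. The vector $V_0'+v_0'$ does not depend on $z_{0,j}$. Condition on all noise and watermark coordinates except $z_{0,j}$. On the positive-probability event $Y_0>Y^*-b/2$, both values of $v_0'$ have positive conditional probability. Hence $\mathbb E\|V'_0\|^2>0$.

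For the second claim, we may assume that $Y_0$ is unbounded above, since otherwise the preceding attack applies. It is a bounded variable plus a stable filter of $e$, so Jensen's inequality shows that it has all exponential moments. Its tail $\varphi(t)=\mathrm P(Y_0>t)$ therefore decays faster than every exponential, which forces
$$\liminf_{t\to\infty}\frac{\varphi(t+b/2)}{\varphi(t)}=0.$$
Also $\pi(t):=\mathrm P(Z_0>t)\ge\mathrm P(z_{0,j}>0)\varphi(t)$. For each $k\ge1$ we can thus choose $t_k$ with
$$\varphi(t_k+b/2)\le\frac{\eta\,2^{-k}\pi(t_k)}{k+1}.$$

Stage $k$ consists of $N_k=\lceil k/\pi(t_k)\rceil$ deterministic trial times, each at least $k$ steps after the preceding trial. At such a time, clip if $Z_n>t_k$. The process $Z$ is a stationary function of an i.i.d. sequence, so it is mixing of all orders. We may therefore space the trials so widely that stage $k$ contains no clipping with probability at most $2e^{-k}$.

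By the Borel–Cantelli lemma, clipping occurs infinitely often. The growing gaps give $V_n+v_n\to0$ along the trials, so $\limsup\|V_n\|\ge b/2$. Clipping while $z_{n,j}<-b/2$ requires $Y_n>t_k+b/2$. The probability that this ever happens is at most $\sum_kN_k\varphi(t_k+b/2)\le\eta$. ∎

## VII. Examples

### A. The Scalar Plant

Let $p=m=1$, $A=a\ne0$, and $C=1$. By (3), $\hat h=(\lambda-a)\hat\mu$, so every nonzero check has weight at least 3. The check with noise term $w_n+z_{n+1}-az_n$ shows that $d=3$.

If $B\neq0$, Theorem 1 with a Laplace watermark limits the distortion energy of every causal attack to $O(N^{1/3})$ before the switch. By comparison, the moment thresholds of [1] correspond to a change of order $\sqrt{N\log N}$ in residual energy. Allowing false alarms cannot improve the exponent $1/3$.

**Theorem 5.** *Suppose this scalar plant has uniform noise. For every $\eta>0$ there is $\gamma_\eta>0$ with the following property. For each $N\ge2$, some blind attack has $\sum_{n<N}V_n^2\ge\gamma_\eta N^{1/3}$, while the law of $(r,e)$ is within total variation distance $\eta$ of its attack-free law.*

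*Proof.* Write $\mathsf H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Let $f$ be the density of a sum of three independent uniform variables on intervals of lengths $l_1\ge l_2\ge l_3$. Put $\Pi=l_1l_2l_3$ and $f_\varepsilon=\frac12(f(\cdot+\varepsilon)+f(\cdot-\varepsilon))$. We first show that

$$\mathsf H^2(f,f_\varepsilon)\le16\varepsilon^3/\Pi.\tag{12}$$

The function $\Pi f''$ is a sum of two indicators minus two indicators, all of intervals of length $l_3$. Hence $|f_\varepsilon-f|$ is at most $\varepsilon^2/\Pi$, has integral at most $2\varepsilon^2l_3/\Pi$, and has support of measure at most $4(l_3+2\varepsilon)$. If $\varepsilon\ge l_3/2$, then (12) follows from $\mathsf H^2\le\int|f_\varepsilon-f|$.

Otherwise, points within $\varepsilon$ of the endpoints of the support of $f$ contribute at most $4\varepsilon^3/\Pi$. At an interior point at distance $t$ from the nearer endpoint, unimodality gives $f\ge\min(t,l_3)^2/(2\Pi)$. The remaining points thus contribute at most
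$$\int\frac{(f_\varepsilon-f)^2}{f}\le\frac{2\varepsilon^4}{\Pi}\Big(\frac2\varepsilon+\frac8{l_3}\Big)\le\frac{12\varepsilon^3}{\Pi}.$$
This proves (12).

Now let $\omega_n=\pm\varepsilon$, with independent fair signs, at the multiples of 3 in $[0,N-2]$, and let $\omega_n=0$ elsewhere. Use the attack with $V=R(\omega,0)$. Since $V_{n+1}-FV_n=-\omega_n$ and $|F|<1$,
$$\sum_{n<N}V_n^2\ge\tfrac14\sum_n\omega_n^2\ge\frac{(N-1)\varepsilon^2}{12}.$$

The residual obeys $r_{k+1}=Fr_k-(w_k+\omega_k+z_{k+1}-az_k)$. For each selected time $n$, form the triple
$$(X_1,X_2,X_3)=\big(w_{n-1}+z_n,\ \ w_n+\omega_n+z_{n+1}-az_n,\ \ w_{n+1}-az_{n+1}\big).$$
Different triples use disjoint noise coordinates. The data are a fixed function of these triples, the unused noise coordinates, and $e$.

Given $(X_1,X_3)$, the variables $z_n$ and $z_{n+1}$ are independent and uniform on intervals of some lengths $l(X_1)$ and $l'(X_3)$. So $X_2-\omega_n$ is conditionally a sum of three independent uniform variables. The densities of $X_1$ and $X_3$ are proportional to $l$ and $l'$ and have bounded support. Hence $\mathbb E[1/(l(X_1)l'(X_3))]<\infty$.

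By (12), the attack changes the law of each triple by at most $M\varepsilon^3$ in $\mathsf H^2$. Since $\mathsf H^2$ is subadditive over products and $\mathsf H$ dominates total variation, the distance between the data laws is at most $M(N\varepsilon^3)^{1/2}$. Take $\varepsilon$ to be a small multiple of $N^{-1/3}$. ∎

### B. The Largest Exponent

The upper bound in Lemma 2 is attained for every $p$. Let $\pi_0=(\lambda-\frac12)^p$, and let $\pi_i=(\lambda-i)^{p-1}$ for $1\le i\le p$. The latter form a basis of the polynomials of degree below $p$. A change of basis in companion form therefore gives a single-output pair with
$$(\lambda I-A^\top)^{-1}C^\top=(\pi_1,\dots,\pi_p)^\top/\pi_0.$$
Since 1 lies in the span of $\pi_1,\dots,\pi_p$, every check is a Laurent polynomial multiple of $(\pi_1,\dots,\pi_p,\pi_0)$. By Descartes' rule of signs, a nonzero polynomial with $k$ positive roots, counted with multiplicity, has at least $k+1$ terms. Every nonzero check thus has weight at least $p^2+p+1$.

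### C. Lane Keeping

For the five-state vehicle model of [1], equation (3) becomes

$$
\begin{gathered}
\hat\mu_1=10(\lambda-1)\hat\mu_4-\tfrac14\hat\mu_2,\qquad \hat\mu_3=2(\lambda-1)\hat\mu_5,\\
\hat h_1=(\lambda-1)\hat\mu_1-\tfrac12\hat\mu_2,\qquad \hat h_2=(\lambda-1)\hat\mu_2,\qquad \hat h_3=(\lambda-1)\hat\mu_3,
\end{gathered}
$$

where subscripts now denote coordinates. Setting one of $\hat\mu_2,\hat\mu_4,\hat\mu_5$ to 1 and the others to 0 gives three checks of weight 6 that are independent at every $\lambda$. By Descartes' rule, every check with $\hat\mu_5\ne0$ has weight at least $1+2+3$. Hence $d=6$.

Against blind attacks, such as the random perturbations simulated in [1], the optimal undetected distortion energy for sound rules is therefore of order $N^{2/3}$. However, this vehicle has three outputs and only two inputs. By Theorem 4, an attacker who reads the measurements can sustain positive power against every sound rule.

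## VIII. Conclusion

Under the stated box-bounded noise model, false switches can be eliminated entirely. For a right-invertible plant with a Laplace watermark, the residual distortion of every undetected causal attack lies in $\ell^d$ almost surely, and no sound rule achieves a smaller exponent. Bounded and Gaussian watermarks give no guarantee of this kind.

The detection guarantee relies on knowing the true noise bounds, since conservative bounds let sufficiently small persistent attacks pass. The constants in our proof also grow exponentially in $1/\rho$ as the watermark becomes weak. We proved optimality among tests that allow false alarms only for the scalar plant with uniform noise, and we leave that question open for general plants.
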